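# Off-Policy Evaluation on Manifolds of Positive Reach: The Parametric Rate Holds Exactly up to Dimension Fifteen

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy evaluation when the states lie on an unknown $d$-dimensional manifold. The intrinsic geometry, dynamics, rewards and policies are infinitely smooth, but the embedding is controlled only through its reach. We prove that the policy value can be estimated from $K$ episodes at the uniform rate $K^{-1/2}$ if and only if $d\le 15$. For $d\ge17$, every estimator has worst-case error at least of order $K^{-12/(d+8)}$, even when the latent process is one of two known analytic models on a flat torus. Hence the rate $K^{-\alpha/(2\alpha+d)}$ established for deep fitted Q-evaluation cannot be made uniform under reach and intrinsic smoothness alone, by any algorithm. For $d\le15$, we attain the parametric rate by correcting fitted Q-evaluation with a four-point statistic of the distances between observed states.

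## 1 Introduction

Off-policy evaluation (OPE) asks for the value of a target policy, given data collected by another, unknown policy. When states are high-dimensional observations of a system with few degrees of freedom, one hopes that only those degrees of freedom affect the error.

Ji, Chen, Wang and Zhao (2022) formalize this with a $d$-dimensional Riemannian manifold, isometrically embedded in $\mathbb R^D$ with positive reach. For an $\alpha$-smooth Bellman operator, they bound the error of fitted Q-evaluation (FQE) with convolutional networks by $\tilde O(K^{-\alpha/(2\alpha+d)})$. The geometry enters their stated constant through the dimensions, a coordinate bound, the surface area and the reach. As $\alpha$ grows, their exponent tends to $1/2$ in every dimension. On a known Euclidean domain, enough smoothness gives exactly $K^{-1/2}$ (Wang, Qi and Wong, 2024). It is natural to expect the same improvement on manifolds.

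The motivating examples of Ji et al. are simulators observed through a renderer. In such examples smoothness is a property of the simulator, and is measured in latent coordinates. The reach controls only two derivatives of the renderer. We ask whether this suffices for the parametric rate when the simulator is as smooth as one likes.

**Main results.** The answer changes between dimensions 15 and 16.

**(I)** We construct an estimator with

$$\mathbb E|\hat v-v^\pi|\lesssim K^{-1/2}+K^{-\frac6d-\frac2{d+4}}\log^8K,$$

where the constant is free of $D$. The first term dominates exactly when $d\le15$.

**(II)** For every $d\ge16$, we prove a minimax lower bound $K^{-\gamma_d}$ with $\gamma_d<1/2$. For $d\ge 17$ we obtain $\gamma_d=12/(d+8)$. The hard instances have uniformly distributed states, an analytic behavior policy and bounded density ratios.

| Work | State space | Smoothness | Estimation error |
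|---|---|---|---|
| Robins et al. (2008, 2009), $H=1$ | known cube | average order $\alpha$ | $K^{-1/2}$ above the threshold $\alpha=d/4$ |
| Wang et al. (2024) | known Euclidean domain | sufficiently high | $K^{-1/2}$ |
| Ji et al. (2022) | manifold | order $\alpha$ in a fixed atlas | $\tilde O(K^{-\alpha/(2\alpha+d)})$ |
| This work | unknown manifold, reach $\ge\omega$ | all orders, intrinsic | $K^{-1/2}$ if and only if $d\le15$ |

**Additional Related Work.** Kallus and Uehara (2020) obtain the parametric rate from nuisance estimators of sufficient accuracy. Song et al. (2024) and Amortila et al. (2024) prove hardness results for online learning under latent dynamics with general decoder classes. Our decoders are isometries of bounded curvature.

Regression on unknown manifolds goes back at least to Bickel and Li (2007). Results for high intrinsic smoothness, such as those of Rosa and Rousseau (2024), assume an embedding smoother than the function. For density estimation, Berenfeld and Hoffmann (2021) ask whether the regularity of the embedding limits the rate, and show that it does not when $d=1$.

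Several of our tools are borrowed.

- Estimating the metric through an interpolating manifold is due to Arias-Castro and Chau (2020).
- The Neumann series in our fitting step follows the higher-order influence functions of Robins et al. (2008), with separate folds as in Newey and Robins (2018).
- Truncation along a hyperbolic cross appears in functional estimation in Kerkyacharian and Picard (1996) and Robins et al. (2008).
- The lower bound uses random signs, as in Bickel and Ritov (1988), and the embedding theorems of Nash (1956) and Günther (1989).

**Notation.** We write $e$ for the Euclidean metric and $X^*e$ for the metric induced by a map $X$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the parameters of the model class, excluding $D$. The Sobolev spaces are $W^{j,p}$ and $H^j=W^{j,2}$. Total variation and squared Hellinger distance are $\mathrm{TV}$ and $\mathsf H^2$.

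## 2 Preliminaries

### 2.1 Markov Decision Process

The state space $\mathcal S\subset\mathbb R^D$ is a smooth, compact, connected $d$-dimensional submanifold without boundary. The action set $\mathcal A$ is finite and the horizon $H$ is fixed. The initial density $\xi$ and the transition densities $P_h(s'\mid s,a)$ are taken with respect to volume. Rewards lie in $[0,1]$ and have means $r_h(s,a)$.

We observe $K$ independent episodes of an unknown behavior policy $\pi_0$. The target policy $\pi$ can be evaluated at the observed states. Its Bellman operator is

$$\mathcal T_hf(s,a)=r_h(s,a)+\int P_h(s'\mid s,a)\sum_{a'}\pi_{h+1}(a'\mid s')f(s',a')\,ds'.$$

Set $Q_{H+1}=0$ and $Q_h=\mathcal T_hQ_{h+1}$. Let $\mu_h$ and $q_h$ be the densities of $(s_h,a_h)$ under $\pi_0$ and $\pi$, and let $w_h=q_h/\mu_h$. The goal is to estimate $v^\pi=\int Q_1\,dq_1$.

### 2.2 Reach and Intrinsic Geometry

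By Federer (1959, Theorem 4.18), $\mathcal S$ has reach at least $\omega$ if and only if

$$\operatorname{dist}(x'-x,T_x\mathcal S)\le |x'-x|^2/(2\omega)\qquad\text{for all }x,x'\in\mathcal S. \tag{1}$$

In that case the second fundamental form is bounded by $1/\omega$, and the injectivity radius is at least $\pi\omega$ (see Berenfeld and Hoffmann, 2021). At distance $t\le\omega/2$ from the manifold, the nearest-point projection is smooth, and its differential is within $O(t)$ of the orthogonal projection onto the tangent space.

Given also bounds on the volume and on the derivatives of the curvature tensor, the following standard estimates hold with uniform constants.

- For $t\le 1$, the heat kernel is $O(t^{-d/2})$ and its gradient is $O(t^{-(d+1)/2})$.
- For $\Lambda\ge1$, the operator $-\Delta$ has $O(\Lambda^{d/2})$ eigenvalues below $\Lambda$.
- The operator $(1-\Delta)^{-1}$ maps $W^{j,p}$ boundedly to $W^{j+2,p}$ for $j\ge-1$ and $1<p<\infty$.
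- The Sobolev embedding and interpolation inequalities hold.

### 2.3 Isometric Immersions

**Proposition 1** (Nash, 1956; Günther, 1989). *Let $g_0$ be a smooth metric on a torus. There are $q$, $\epsilon>0$ and $C$ such that every smooth metric $g$ with $\|g-g_0\|_{C^3}\le\epsilon$ equals $Z^*e$ for a smooth map $Z$ into $\mathbb R^q$ with $\|Z\|_{C^2}\le C$. The map $g\mapsto Z$ can be taken continuous from $C^3$ to $C^2$.*

This is Günther's perturbation theorem applied to a free isometric embedding of $g_0$. After composing with the isometric immersion $x\mapsto q^{-1/2}(\cos\sqrt q\,x_i,\sin\sqrt q\,x_i)_i$ and renaming $q$, we may assume $|Z|\equiv1$.

## 3 Chord-Corrected Fitted Q-Evaluation

Let $\ell=C_0(\log K/K)^{1/d}$ with $C_0$ large. Our estimator projects the states onto a surrogate manifold $\mathcal N$ and runs an undersmoothed FQE there.

The projection distorts lengths by a relative amount $O(\ell^2)$, which causes a bias $O(\ell^6)$. This bound is negligible only for $d\le11$. However, the distortion can be observed. If two nearby states $s,s'$ project to $y,y'\in\mathcal N$, we can compute the *chord defect*

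$$\mathcal D(y,y')=|s-s'|^2-d_{\mathcal N}(y,y')^2,$$

where $d_{\mathcal N}$ is geodesic distance. To leading order the bias is quadratic in the distortion, so it can be estimated from products of two chord defects.

**Algorithm 1.** Split the episodes into a fixed number of folds of size $n\asymp K$. Use a fresh fold for every empirical average.

1. Choose a manifold $\mathcal N$ satisfying Assumption 1 below that passes within $\ell^2$ of the initial states in the first fold.
2. Compute smooth pilot estimates of $\xi,\mu_h,Q_h,w_h$ on $\mathcal N$ (Lemma 3).
3. Run FQE with the linear smoother (6), obtaining $\hat v_0$.
4. For each step $h$ and action $a$, compute the chord statistic $\hat B_{h,a}$ in (10).
5. Output $\hat v=\hat v_0+\sum_{h,a}\hat B_{h,a}$, clipped to $[0,H]$. Output $0$ if a step is undefined.

## 4 Main Results

Fix $\omega>0$ and positive numbers $c_0,c_1,\dots$. Below, $\nabla$ is the covariant derivative, so the derivative bounds do not depend on how the manifold is embedded.

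**Assumption 1** (Geometry). *The manifold $\mathcal S$ has reach at least $\omega$ and volume at most $c_0$. Its curvature tensor satisfies $|\nabla^j\mathrm{Rm}|\le c_j$ for all $j$.*

**Assumption 2** (Smooth latent model). *For all $j$, the $j$-th covariant derivatives of $\xi$, $r_h$, $\pi_h$, $\pi_{0,h}$ and $P_h$ (on $\mathcal S\times\mathcal S$) are bounded by $c_j$. Moreover, $\xi,P_h,\pi_{0,h}\ge1/c_0$.*

Let $\mathfrak M$ be the class of instances satisfying both assumptions.

**Theorem 1.** *For every $d\ge1$ and $K\ge2$, Algorithm 1 satisfies*

$$\sup_{\mathfrak M}\mathbb E|\hat v-v^\pi|\le C\Big(K^{-1/2}+K^{-\frac6d-\frac2{d+4}}\log^8K\Big).$$

*The constant depends on $d,H,|\mathcal A|,\omega$ and finitely many $c_j$. In particular, the risk is $O(K^{-1/2})$ for $d\le15$.*

**Theorem 2.** *Let $d\ge16$, $H\ge1$ and $|\mathcal A|=2$. There are $D_0$, $\omega$ and $(c_j)$, depending only on $d$, such that for $D\ge D_0$ and all large $K$,*

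$$\inf_{\hat v}\sup_{\mathfrak M}\mathbb E|\hat v-v^\pi|\ge c(d,H)\,K^{-\gamma_d},\qquad \gamma_{16}=0.4995,\quad \gamma_d=\frac{12}{d+8}\ \ (d\ge17).$$

*The bound holds even if $\mathcal S$ is isometric to a known flat torus, and the latent model, including the behavior policy, is one of two known analytic models.*

The proofs are in Appendices A and B. We compare the theorems with earlier work.

**(I) Reach does not control the constant.** The instances in Theorem 2 have density ratios at most $3$, and $\mathcal T_hf$ equals $r_h$ plus a constant. They therefore satisfy the completeness assumption of Ji et al. for every $\alpha$, with Besov norms taken in latent coordinates. Their sampling model is also covered. Independent samples for each step can be drawn from disjoint sets of episodes, and a known initial distribution can be arranged by adding a first step on a fixed separate component.

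Consequently, for $d\ge17$ and $\alpha>12d/(d-16)$, no estimator attains $\tilde O(K^{-\alpha/(2\alpha+d)})$ uniformly over such embeddings. This does not contradict their rate for a fixed embedding, or for norms taken in the tangent-projection charts of their proof. It shows that passing from latent coordinates to those charts requires more than reach.

**(II) Distances between states are informative.** Over a distance $\ell$, latent and tangent coordinates differ by $O(\ell^3)$. Treating this as smoothness of order three in the threshold of Robins et al. (2009) would suggest a critical dimension of 12. Theorem 1 goes beyond it by using the noiseless information in the chords.

**Sample Complexity Comparison.** Accuracy $\varepsilon$ takes $O(\varepsilon^{-2})$ episodes when $d\le15$. When $d\ge17$, the required number lies between $\varepsilon^{-(d+8)/12}$ and $\tilde O(\varepsilon^{-d(d+4)/(8d+24)})$. Thus its exponent grows linearly in $d$, despite infinite smoothness.

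### 4.1 Proof Overview of Theorem 2

**Step 1: Blur the latent model.** In randomly placed balls of radius $r$, we twist the latent coordinates through an angle of order $\rho^2$. Each ball has two twisting shells, which turn in the same direction under one hypothesis and in opposite directions under the other. Different amounts of blur make two latent models look identical at a single state. Their values differ by order $\rho^4r^2$.

**Step 2: Store the distortion in wrinkles.** We realize the twisted metric exactly, using wrinkles of width $\rho$ and height $\rho^2$. Their curvature is bounded. Random rotations make them uninformative unless two states fall within distance $O(\rho)$.

**Step 3: Count informative configurations.** One close pair reveals the direction of only one shell. To tell the hypotheses apart, the learner needs two close pairs in the same ball, or weak evidence from actions and rewards. This settles $d\ge17$.

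**Step 4: Tilt the wrinkles.** Dimension 16 is borderline for Step 3. Random rigid tilts at an intermediate scale hide most close pairs and give a polynomial gain.

## 5 Conclusion

Under reach and intrinsic smoothness, 15 is the largest dimension in which OPE admits the parametric rate uniformly. For $d\ge16$ our upper and lower exponents differ, and the exact exponent remains open. The estimator is not designed to be computationally efficient, and we have not optimized its dependence on $H$.

## References

- Amortila, P., Foster, D., Jiang, N., Krishnamurthy, A. and Mhammedi, Z. (2024). Reinforcement learning under latent dynamics: toward statistical and algorithmic modularity. arXiv:2410.17904.
- Arias-Castro, E. and Chau, P. A. (2020). Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.
- Berenfeld, C. and Hoffmann, M. (2021). Density estimation on an unknown submanifold. *Electron. J. Stat.* 15.
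- Bickel, P. and Li, B. (2007). Local polynomial regression on unknown manifolds. arXiv:0708.0983.
- Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50.
- Federer, H. (1959). Curvature measures. *Trans. Amer. Math. Soc.* 93.
- Günther, M. (1989). On the perturbation problem associated to isometric embeddings of Riemannian manifolds. *Ann. Global Anal. Geom.* 7.
- Ji, X., Chen, M., Wang, M. and Zhao, T. (2022). Sample complexity of nonparametric off-policy evaluation on low-dimensional manifolds using deep networks. arXiv:2206.02887.
- Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR* 21.
- Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24.
- Nash, J. (1956). The imbedding problem for Riemannian manifolds. *Ann. of Math.* 63.
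- Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
- Rosa, P. and Rousseau, J. (2024). Nonparametric regression on random geometric graphs sampled from submanifolds. arXiv:2405.20909.
- Song, Y., Wu, L., Foster, D. and Krishnamurthy, A. (2024). Rich-observation reinforcement learning with continuous latent dynamics. arXiv:2405.19269.
- Wang, J., Qi, Z. and Wong, R. (2024). A fine-grained analysis of fitted Q-evaluation: beyond parametric models. arXiv:2406.10438.

## A Proof of Theorem 1

We may take $K$ large. Put $\delta=K^{-2/(d+4)}$, so that $\ell^2\le\delta$, $K^{-1/2}\le\delta$ and $n\ell^d\ge1$.

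Call a function on $\mathcal S$ *regular* if its covariant derivatives of each order are $O(1)$. For each action, $\mu_h$, $q_h$, $w_h$ and $Q_h$ are regular, and so is $\mathcal T_hf$ whenever $\|f\|_\infty\lesssim1$. Also, $\mu_h\ge c_0^{-2}$.

### A.1 The Surrogate Manifold

Fix a sequence that is dense, in Hausdorff distance, among the manifolds satisfying Assumption 1. Let $\mathcal N$ be its first member that qualifies in Step 1 of the algorithm. With probability $1-O(1/K)$, the states used in that step are $\ell$-dense in $\mathcal S$. We condition on such a first fold.

**Lemma 1.** *The nearest-point projection $\mathsf p:\mathcal S\to\mathcal N$ is a diffeomorphism. Let $X$ be its inverse and let $\Xi=X^*e-g_{\mathcal N}$. Then $\|\Xi\|_\infty\lesssim\ell^2$. For $y'=\exp_yv$ with $|v|\le\ell$,*

$$|\mathcal D(y,y')|\lesssim\ell^2|v|^2,\qquad -\partial_v\mathcal D-\mathcal D=\Xi_y(v,v)+O(|v|^4+\ell^4|v|^2), \tag{2}$$

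*where $\partial_v$ differentiates in $y$ with $y'$ fixed.*

*Proof.* Let $x\in\mathcal S$ maximize the distance $t$ to $\mathcal N$. Then $t\le\ell+\ell^2$. If $t>0$, the unit vector $\nu=(x-\mathsf px)/t$ is normal to $\mathcal N$ at $\mathsf px$. By maximality it is also normal to $\mathcal S$ at $x$. Take a sample state $x_1$ within $\ell$ of $x$, and $y_1\in\mathcal N$ within $\ell^2$ of $x_1$. Applying (1) on both manifolds gives

$$t=\nu\cdot(x-x_1)+\nu\cdot(x_1-y_1)+\nu\cdot(y_1-\mathsf px)\lesssim\ell^2.$$

For any $x\in\mathcal S$ and unit $u\in T_x\mathcal S$, it follows that $\mathsf p(\exp_x\ell u)-\mathsf px=\ell u+O(\ell^2)$. By (1), the angle between $T_x\mathcal S$ and $T_{\mathsf px}\mathcal N$ is $O(\ell)$. Hence $|d\mathsf p_xu|=1+O(\ell^2)$, and $\mathsf p$ is a local diffeomorphism. It is onto because $\mathcal S$ is compact and $\mathcal N$ is connected.

If two points had the same projection, their chord would be normal to $\mathcal N$ and have length $O(\ell^2)$. By (1) it would be almost tangent to $\mathcal S$, contradicting the angle bound. So $\mathsf p$ is a diffeomorphism and $\|\Xi\|_\infty\lesssim\ell^2$.

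The angle bound also shows that $dX_y$ is within $O(\ell^2)$ of the orthogonal projection from $T_y\mathcal N$ to $T_{X(y)}\mathcal S$. Both second fundamental forms are bounded. Therefore the curve $X(\exp_y tv)$, $0\le t\le1$, has speed $|v|(1+O(\ell^2))$, and its velocity varies by $O(|v|^2+\ell^2|v|)$. Its squared chord is its mean squared speed minus the variance of its velocity. This proves the first part of (2). The second follows from the identity

$$-\partial_v\mathcal D-\mathcal D=\Xi_y(v,v)-|X(y')-X(y)-dX_yv|^2.\qquad\blacksquare$$

We now identify $\mathcal S$ with $\mathcal N$ through $X$. All norms, inner products and differential operators refer to $\mathcal N$, except for the Laplacian $\Delta_{\mathcal S}$. The volume of $\mathcal S$ is $J\,dy$, where $J=1+\frac12\operatorname{tr}\Xi+O(\ell^4)$.

### A.2 Regular Functions on the Surrogate

Let $G=(1-\Delta)^{-1}$. For regular $f$, put $f^{(j)}=(1-\Delta_{\mathcal S})^jf$ and

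$$\mathcal E_f=\Delta_{\mathcal S}f-\Delta f=\operatorname{div}\big((J(I+\Xi)^{-1}-I)\nabla f\big)-(J-1)\Delta_{\mathcal S}f.$$

Then $\|\mathcal E_f\|_{W^{-1,2d}}\lesssim\ell^2$ and $f=Gf^{(1)}+G\mathcal E_f$. Iterating gives

$$f=F+\sum_{j<k}G^{j+1}\mathcal E_{f^{(j)}},\qquad F=G^kf^{(k)}. \tag{3}$$

Apply elliptic regularity and Sobolev embedding to (3), and to the same identity for $f^{(1)}$ with $k-1$ terms. For each fixed $k\ge2$,

$$\|F\|_{C^{2k-1}}\lesssim1,\qquad \|f-F\|_\infty+\|\nabla(f-F)\|_2+\|\Delta_{\mathcal S}f-\Delta F\|_\infty\lesssim\ell^2. \tag{4}$$

Call $\hat f$ a *pilot* for $f$ if $\|\hat f\|_{C^5}\lesssim1$ and

$$\|f-\hat f\|_\infty+\|\nabla(f-\hat f)\|_2+\|\Delta_{\mathcal S}f-\Delta\hat f\|_2\lesssim\delta.$$

Define the high-pass filter $R=(I-e^{\ell^2\Delta})^3$. By the spectral theorem, $\|Ru\|_2\lesssim\ell^j\|u\|_{H^j}$ for $0\le j\le6$.

**Lemma 2.** *Let $\hat f$ be a pilot for a regular $f$, and let $\|\sigma\|_{C^5}\lesssim1$. Define the linear operator*

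$$\mathcal K_f\Xi=R\,\sigma\,G\Big[\operatorname{div}\big((\tfrac12(\operatorname{tr}\Xi)I-\Xi)\nabla\hat f\big)-\tfrac12(\operatorname{tr}\Xi)\Delta\hat f\Big].$$

*Then*

$$\|\mathcal K_f\Xi\|_2\lesssim\ell^3,\qquad \|R\sigma f-\mathcal K_f\Xi\|_2\lesssim\ell^3\delta. \tag{5}$$

*Proof.* In $H^{-1}$, the bracket has norm $O(\ell^2)$ and differs from $\mathcal E_f$ by $O(\ell^2\delta)$. Take $k=2$ in (3). The remaining terms satisfy $\|G^2\mathcal E_{f^{(1)}}\|_{H^3}\lesssim\ell^2$ and $\|G^2f^{(2)}\|_{H^5}\lesssim1$. Multiplication by $\sigma$ is bounded on these spaces. Apply the bound on $R$ with $j=1,3,5$. ∎

**Lemma 3.** *With probability $1-O(1/K)$, one can compute pilots for $\xi$ and for all $\mu_h(\cdot,a)$, $Q_h(\cdot,a)$ and $w_h(\cdot,a)$.*

*Proof.* Suppose we have i.i.d. pairs $(y_i,Z_i)$ with $|Z_i|\lesssim1$, such that the measure $\mathbb E[Z_i\delta_{y_i}]$ has density $Jf$ with $f$ regular. Apply $I-(I-e^{t\Delta})^k$, with $t=K^{-2/k}$, to the weighted empirical measure. Call the result $\check f$.

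This operator is bounded on $L^\infty$, and $\|(I-e^{t\Delta})^kF\|_\infty\le t^k\|\Delta^kF\|_\infty\lesssim K^{-2}$. By (4), the bias of $\check f$ is uniformly $O(\ell^2)$. The heat kernel bounds and Hoeffding's inequality on a net bound its uniform deviation by $O(t^{-d/2}\sqrt{\log K/K})$, with probability $1-O(1/K)$. For large fixed $k$, we obtain

$$\|\check f-f\|_\infty\lesssim\ell^2+K^{-0.45}\lesssim\delta^{1+c},\qquad c=c(d)>0.$$

Use this construction on fresh folds with the following weights.

- The weights $1$ at $s_1$ and $\mathbf 1\{a_h=a\}$ at $s_h$ give $\check\xi$ and $\check\mu_h$.
- Going backward, weight $s_h$ by $\mathbf 1\{a_h=a\}$ times the sum of the observed reward and $\sum_{a'}\pi_{h+1}(a'\mid s_{h+1})\check Q_{h+1}(s_{h+1},a')$. Dividing by $\check\mu_h$ gives $\check Q_h$.
- Going forward, weight $s_1$ by $\pi_1(a\mid s_1)$, and weight $s_{h+1}$ by $\check w_h(s_h,a_h)\pi_{h+1}(a\mid s_{h+1})$. Dividing by the corresponding $\check\mu$ gives $\check w_1$ and $\check w_{h+1}$.

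By induction, all uniform errors are $O(\delta^{1+c})$.

Finally, fix a ball of $C^{2k-1}$ large enough to contain $F$. From a countable uniformly dense subset of it, select $\hat f$ within $O(\delta^{1+c})$ of $\check f$. Interpolation gives

$$\|\hat f-F\|_{C^2}\lesssim\delta^{(1+c)(1-2/(2k-1))}\lesssim\delta$$

for large $k$. By (4), $\hat f$ is a pilot. ∎

From now on we also condition on successful pilots.

### A.3 The Fitted Value and Its Bias

Let $\Phi=I-R^2$. This is a linear combination of six heat operators, so its symmetric kernel satisfies

$$|\Phi(y,y')|\lesssim\ell^{-d},\qquad \int|\Phi(y,y')|\,dy'\lesssim1.$$

For each $(h,a)$, put $\sigma=\hat\mu_h(\cdot,a)^{1/2}$ and $1+\zeta=J\mu_h(\cdot,a)/\sigma^2$. Then $\|\sigma\|_{C^5}\lesssim1$ and $\|\zeta\|_\infty\lesssim\delta$. Viewing $\sigma$ and $\zeta$ as multiplication operators, define, action by action,

$$\Gamma_h=\sigma^{-1}\sum_{j=0}^d(-\Phi\zeta)^j\,\Phi(1+\zeta)\sigma,\qquad \bar Q_h=\Gamma_h\mathcal T_h\bar Q_{h+1},\qquad\bar Q_{H+1}=0. \tag{6}$$

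The empirical recursion makes two replacements, using a separate fold for every occurrence.

- Replace $\Phi\zeta u$ by $n^{-1}\sum_i\Phi(\cdot,y_i)\mathbf 1\{a_i=a\}u(y_i)/\sigma(y_i)^2-\Phi u$.
- Replace $\Phi(1+\zeta)\sigma\mathcal T_hu$ by $n^{-1}\sum_i\Phi(\cdot,y_i)\mathbf 1\{a_i=a\}Y_i/\sigma(y_i)$. Here $Y_i$ is the reward plus the $\pi$-average of $u$ at the next state.

Average the resulting first Q-function over $\pi_1$ and a fresh fold of initial states. This defines $\hat v_0$.

**Lemma 4.** *We have $\operatorname{Var}\hat v_0\lesssim1/K$. The function $f_h=\mathcal T_h\bar Q_{h+1}$ is regular, the pilot for $Q_h$ is also a pilot for $f_h$, and*

$$v^\pi-\mathbb E\hat v_0=\sum_{h,a}\big\langle R\sigma f_h(\cdot,a),R\sigma w_h(\cdot,a)\big\rangle+O(\ell^6\delta+K^{-1/2}).$$

*Proof.* *Variance.* The statistic $\hat v_0$ is a sum of $O(1)$ terms of the form $\pm\langle1,M_0\Phi M_1\cdots\Phi M_k1\rangle$. The $M_j$ are independent. Each is either the identity or a map

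$$u\mapsto n^{-1}\sum_iZ_iu(y_i')\delta_{y_i},$$

where the triples $(Z_i,y_i,y_i')$ are i.i.d., $|Z_i|\lesssim1$, and $y_i,y_i'$ have bounded marginal densities. Possibly $y_i=y_i'$.

For a random $u$ independent of $M$, Cauchy–Schwarz and the kernel bounds give

$$\sup_y\mathbb E(\Phi Mu)(y)^2\lesssim\Big(1+\frac1{n\ell^d}\Big)\sup_y\mathbb Eu(y)^2.$$

The same holds for the adjoint of $M$. Thus the partial products to the left and right of any $M_j$ have bounded pointwise second moments. They are independent of each other and of $M_j$. Each fold therefore contributes $O(1/n)$ in the Efron–Stein inequality.

*Bias.* Independence gives $\mathbb E\hat v_0=\int\bar Q_1\,dq_1$, and telescoping gives

$$v^\pi-\mathbb E\hat v_0=\sum_h\int(f_h-\Gamma_hf_h)\,dq_h.$$

Since $\Gamma_h$ is bounded on $L^\infty$, each $f_h$ is regular. Completing the series in (6) costs $O(\delta^{d+1})=O(K^{-1/2})$. Up to this error,

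$$\sigma(f_h-\Gamma_hf_h)=(I+\Phi\zeta)^{-1}R^2\sigma f_h. \tag{7}$$

By (4), the right side has $L^2$ norm $O(\ell^2)$. Backward induction yields $\|\bar Q_h-Q_h\|_2\lesssim\delta$. Since $P_h$ is smooth, $f_h-Q_h$ and its intrinsic derivatives are $O(\delta)$. This proves the claim about pilots.

The density of $q_h$ with respect to $dy$ is $(1+\zeta)\sigma^2w_h$. Pair (7) with $(1+\zeta)\sigma w_h$ and use

$$(I+\zeta\Phi)^{-1}(1+\zeta)=I+(I+\zeta\Phi)^{-1}\zeta R^2.$$

The first term gives $\langle R\sigma f_h,R\sigma w_h\rangle$. By (5), the second is $O(\delta\ell^6)$. ∎

### A.4 Estimating the Bias from Chords

Let $\chi$ be a nonnegative, smooth, radial bump in the unit ball. With a suitable normalization,

$$\psi(v)=\chi(v)\Big(v\otimes v-\frac{|v|^2}{d+2}I\Big)$$

satisfies $\int\psi(v)\,M(v,v)\,dv=M$ for every symmetric matrix $M$.

Fix $\rho\le\ell$. Write $y'=\exp_yv$ and $dy'=\jmath(y,y')\,dv$. For a symmetric tensor field $\varphi$, put

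$$k_\varphi=\frac{\langle\varphi(y),\psi(v/\rho)\rangle}{\rho^{d+2}\,\jmath(y,y')},\qquad U_\varphi=\big(\operatorname{div}_y(k_\varphi v)-k_\varphi\big)\,\mathcal D.$$

From two folds of initial states, compute

$$\hat\Xi_\rho(\varphi)=\frac1{n^2}\sum_{i,j}\frac{U_\varphi(y_i,y_j')}{\hat\xi(y_i)\hat\xi(y_j')}.$$

**Lemma 5.** *With $\|\varphi\|_*=\|\varphi\|_2+\ell\|\nabla\varphi\|_2$,*

$$\big|\mathbb E\hat\Xi_\rho(\varphi)-\langle\varphi,\Xi\rangle\big|\lesssim\rho^2\|\varphi\|_2+\ell^2\delta\|\varphi\|_*,\qquad \operatorname{Var}\hat\Xi_\rho(\varphi)\lesssim\frac{\ell^4}n\Big(\frac\ell\rho\Big)^d\|\varphi\|_*^2.$$

*Proof.* Integration by parts in $y$, followed by (2), gives

$$\iint U_\varphi=\iint k_\varphi\,(-\partial_v\mathcal D-\mathcal D)=\langle\varphi,\Xi\rangle+O\big((\rho^2+\ell^4)\|\varphi\|_2\big).$$

The first part of (2) gives

$$|U_\varphi|\lesssim\ell^2\rho^{-d}\big(|\varphi(y)|+\rho|\nabla\varphi(y)|\big)\mathbf 1\{|v|\le\rho\}.$$

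Since $J\xi/\hat\xi=1+O(\delta)$, the bound on the mean follows. The kernel has second moment $O(\ell^4\rho^{-d}\|\varphi\|_*^2)$, and its two conditional means have second moments $O(\ell^4\|\varphi\|_*^2)$. The variance is therefore $O\big(\ell^4(n^{-2}\rho^{-d}+n^{-1})\|\varphi\|_*^2\big)$. Now use $n\ell^d\ge1$. ∎

**Lemma 6.** *Given pilots for regular functions $f,w$, and a known $\sigma$ with $\|\sigma\|_{C^5}\lesssim1$, there is a statistic $\hat B$ with*

$$\mathbb E\big|\hat B-\langle R\sigma f,R\sigma w\rangle\big|\lesssim\ell^6\delta\log^2K.$$

*Proof.* By (5), it suffices to estimate $\langle A,A'\rangle$, where $A=\mathcal K_f\Xi$ and $A'=\mathcal K_w\Xi$.

Let $\Pi_0$ be the spectral projection onto $\ell\sqrt{-\Delta}\le1$, and let $\Pi_k$ project onto $2^{k-1}<\ell\sqrt{-\Delta}\le2^k$. Then $\operatorname{rank}\Pi_k\lesssim2^{kd}n$. Writing $u_1=G\sigma Ru$, we have

$$\mathcal K_f^*u=\operatorname{sym}(\nabla\hat f\otimes\nabla u_1)-\tfrac12\big(\nabla\hat f\cdot\nabla u_1+u_1\Delta\hat f\big)I.$$

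Here $\|u_1\|_{H^1}\lesssim\|Ru\|_{H^{-1}}$ and $\|u_1\|_{H^2}\lesssim\|u\|_2$. Hence, for $u$ in the range of $\Pi_k$,

$$\|\mathcal K_f^*u\|_2\lesssim\ell2^{-k}\|u\|_2,\qquad\|\mathcal K_f^*u\|_*\lesssim\ell\|u\|_2. \tag{8}$$

In particular, $\|\Pi_kA\|_2\lesssim\ell^32^{-k}$.

For $i\ge0$, define $\hat A_{i,k}$ in the range of $\Pi_k$ by $\langle\hat A_{i,k},u\rangle=\hat\Xi_{2^{-i}\ell}(\mathcal K_f^*u)$. Lemma 5 and (8) give

$$\|\mathbb E\hat A_{i,k}-\Pi_kA\|_2\lesssim\ell^3(4^{-i}2^{-k}+\delta),\qquad \|\operatorname{Cov}\hat A_{i,k}\|_{\rm op}\lesssim\ell^62^{id}/n. \tag{9}$$

Define $\hat A'_{j,k}$ in the same way from independent folds. Set $\hat A_{-1,k}=0$, choose $m$ with $2^m\asymp K^{1/(d+4)}$, and let

$$\hat B=\sum_{i,k\ge0,\ i+k\le m}\big\langle\hat A_{i,k}-\hat A_{i-1,k},\ \hat A'_{m-i-k,\,k}\big\rangle. \tag{10}$$

*Mean.* The first factor has mean of norm $O(\ell^3(4^{-i}2^{-k}+\delta))$. By (9), replacing the mean of the second factor by $\Pi_kA'$ costs $O(\ell^6(4^{-m}+\delta))$ per term. The sum over $i$ then telescopes to $\langle\mathbb E\hat A_{m-k,k},\Pi_kA'\rangle$. This equals $\langle\Pi_kA,\Pi_kA'\rangle$ up to the same error. The omitted bands $k>m$ contribute $O(\ell^64^{-m})$. Since $4^{-m}\asymp\delta$, the total bias is $O(m^2\ell^6\delta)$.

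*Variance.* For independent vectors with means $a,a'$ and covariances $\Sigma,\Sigma'$, the inner product has variance

$$\operatorname{tr}(\Sigma\Sigma')+\langle a,\Sigma'a\rangle+\langle a',\Sigma a'\rangle.$$

By (9) and the rank bound, each term of (10) has variance $O(\ell^{12}2^{md}/n)=O(\ell^{12}\delta^2)$. Summing the $O(m^2)$ standard deviations completes the proof. ∎

Apply Lemma 6 to $f_h(\cdot,a)$ and $w_h(\cdot,a)$ to obtain $\hat B_{h,a}$. By Lemma 4, the conditional risk is $O(K^{-1/2}+\ell^6\delta\log^2K)$. Because of clipping, the excluded events contribute $O(1/K)$. This is the stated bound. Finally, $6/d+2/(d+4)$ is decreasing in $d$, and $6/15+2/19>1/2$. ∎

## B Proof of Theorem 2

Notation introduced in Appendix A is not used here. Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$ and $n=HK$. For parameters $r,\theta\to0$ chosen at the end, put

$$b=\theta^2r,\qquad\rho=\theta^5r,\qquad\eta=\rho^2r.$$

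We round $\theta r$, $b$ and $\rho$ by factors tending to one so that each divides $\pi$. Throughout, $\epsilon>0$ is a sufficiently small constant depending on $d$.

### B.1 Wrinkles

**Lemma 7.** *There are constants $A,\epsilon_0,q'$, depending only on $d$, with the following property. Let $\Xi$ be a smooth symmetric tensor on $\mathbb T$ with $|\partial^k\Xi|\le\epsilon_0\rho^{2-k}$ for $k\le3$. Then there are independent random smooth maps $W_j:\mathbb T\to\mathbb R^{q'}$, indexed by the sites $\rho j$ of the $\rho$-grid, such that $W=\sum_jW_j$ satisfies:*

1. *$W^*e=\sum_jW_j^*e=A\rho^2e+\Xi$. The induced metrics also add over every subfamily.*
2. *$|\partial^kW_j|\lesssim\rho^{2-k}$ for $k\le2$.*
3. *$W_j$ is supported in $\rho j+(-\rho,\rho)^d$, and depends on $\Xi$ only within $\rho j+(-2\rho,2\rho)^d$.*
4. *For each $y$, the law of $W_j(y)$ does not depend on $\Xi$.*

*Proof.* Choose $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{j\in\mathbb Z^d}\chi(\cdot-j)^2=1$. Let $\Theta=\sum_j(d\chi(\cdot-j))^2$, and choose $A$ so that $g_0=Ae-\Theta$ is positive definite. Let $\tilde\chi\in C_c^\infty((-2,2)^d)$ equal one on $[-1,1]^d$.

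For small $\epsilon_0$, Proposition 1 on $(\mathbb R/4\mathbb Z)^d$ gives sphere-valued maps $Z_j$, bounded in $C^2$, whose induced metrics have matrices

$$g_0(x)+\rho^{-2}\tilde\chi(x)\,\Xi(\rho j+\rho x).$$

With independent Haar orthogonal matrices $O_j$, set

$$W_j(y)=\rho^2\,\chi(y/\rho-j)\,O_jZ_j(y/\rho-j).$$

Place this vector in one of $2^d$ orthogonal copies of $\mathbb R^q$, according to $j\bmod2$. Maps in the same copy have disjoint supports, so the induced metrics add.

Since $|Z_j|=1$, we have $(\chi Z_j)^*e=\chi^2Z_j^*e+(d\chi)^2$. Summing gives $\rho^2(g_0+\Theta)+\Xi=A\rho^2e+\Xi$. Properties 2 and 3 follow from the formula. Property 4 holds because $O_jZ_j(x)$ is uniform on the sphere. ∎

### B.2 Twists and the Two Latent Models

Take a Poisson process of intensity $r^{-d}$ on $\mathbb T$. Keep the points that have no other point within $2r$, and give each kept center $c$ an independent uniform sign $\sigma_c$.

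Fix smooth functions $a_1,a_2:[0,\infty)\to[0,1]$. The function $a_1$ equals one on $[0,3/4]$ and vanishes on $[7/8,\infty)$. The function $a_2$ equals one on $[0,1/4]$ and vanishes on $[1/2,\infty)$.

Under hypothesis $\pm$, define $\Psi(y)$ in the ball $B(c,r)$ by rotating the first two coordinates about $c$ through the angle

$$\epsilon\rho^2\sigma_c\,(a_1\pm a_2)(|y-c|/r).$$

Elsewhere set $\Psi(y)=y$. This diffeomorphism preserves volume, because it rotates each sphere about $c$. Put $\phi(y)=\Psi(y)-y$ and $\Xi=\Psi^*e-e$. Then $|\phi|\lesssim\eta$, $|\partial\phi|\lesssim\rho^2$, and $\Xi$ satisfies the hypothesis of Lemma 7. We use three further properties.

**(P1)** The value $\Psi(y)$ depends only on the marked Poisson process within $3r$ of $y$.

**(P2)** On any fixed set of diameter less than $r/4$, the field $\Xi$ has the same law under both hypotheses.

Indeed, $\Xi$ vanishes outside the two shells of each ball. On the outer shell it depends only on $c$ and $\sigma_c$. On the inner shell it depends only on $c$ and $\pm\sigma_c$, since the outer rotation is rigid there. The set meets at most one shell of each ball.

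**(P3)** The law of $\phi(y)$ is symmetric and does not depend on $y$. The numbers $\Lambda_\pm=\mathbb E_\pm\cos\phi_1(y)$ satisfy $\Lambda_\pm=1-O(\eta^2)$ and $\Lambda_--\Lambda_+\asymp\eta^2$.

Indeed, $y$ is covered by a ball with a fixed positive probability, and in that case $y-c$ is uniform in $B(0,r)$. Hence $\Lambda_\pm=1-\frac14\mathbb E_\pm|\phi|^2+O(\eta^4)$. The gap follows from $(a_1+a_2)^2-(a_1-a_2)^2=4a_2$.

Now define the latent models. The initial state and all transitions are uniform on $\mathbb T$. The target always takes action $1$. At the first step,

$$\pi_{0,1}(1\mid z)=\frac12+t_\pm\cos z_1,\qquad t_\pm=\frac1{8\Lambda_\pm}\in\Big[\frac18,\frac17\Big].$$

Action $0$ gives reward zero. Action $1$ gives a Bernoulli reward with mean $1/(4\pi_{0,1}(1\mid z))$. At later steps, behavior is uniform and rewards vanish. Assumption 2 holds with constants depending only on $d$. The values are

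$$v_\pm=\frac1{4\sqrt{1/4-t_\pm^2}},\qquad\text{so}\qquad |v_+-v_-|\asymp\eta^2. \tag{11}$$

Call the first action and reward a *label*. Its three possible values have probabilities

$$p_\pm(\cdot\mid z)=\big(\tfrac12-t_\pm\cos z_1,\ \tfrac14+t_\pm\cos z_1,\ \tfrac14\big),$$

each at least $1/10$. Let $p$ be the same expression with $t=1/8$. By (P3),

$$\mathbb E_\pm\,p_\pm(\cdot\mid\Psi(y))=p(\cdot\mid y),\qquad p_\pm(\cdot\mid\Psi(y))=p(\cdot\mid y)+\nabla p(\cdot\mid y)\cdot\phi(y)+O(\eta^2). \tag{12}$$

### B.3 The Embedding

Let $W$ be the wrinkles for $\Xi$, and put $s=\sqrt{1-A\rho^2}$. Partition $\mathbb T$ into cubes $B$, called *blocks*, of side $\theta r$ and center $y_B$. For each block, independently draw:

- a $q'\times d$ matrix $G_B$ with entries uniform on $[-\theta^4r,\theta^4r]$;
- a vector $\tau_B$ uniform on $[-\epsilon b^3,\epsilon b^3]^d\times[-\epsilon b^2,\epsilon b^2]^{q'}$.

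For a matrix $G$, define the orthogonal matrix

$$\mathsf R_G=\begin{pmatrix}I&-G^\top\\G&I\end{pmatrix}\begin{pmatrix}(I+G^\top G)^{-1/2}&0\\0&(I+GG^\top)^{-1/2}\end{pmatrix}.$$

Let $F_B(y)=(y_B,0)+\tau_B+\mathsf R_{G_B}(s(y-y_B),0)$.

The *plateau* of $B$ consists of its points at distance at least $b$ from $\partial B$. Choose cutoffs $\chi_B$ supported inside $B$, equal to one on the plateau, with $|\partial^k\chi_B|\lesssim b^{-k}$. Define $F:\mathbb T\to\mathbb T\times\mathbb R^{q'}$ by

$$F(y)=(y,0)+\sum_B\chi_B(y)\big(F_B(y)-(y,0)\big)=:(y+u(y),\nu(y)).$$

The diagonal blocks of $\mathsf R_G$ are $I+O(\theta^8r^2)$, and its other blocks are $O(\theta^4r)$. Thus, for large $n$ and $k\le4$,

$$|\partial^ku|\le C\epsilon b^{3-k},\qquad|\partial^k\nu|\le C\epsilon b^{2-k},$$

with $C$ independent of $\epsilon$. Define a tensor $\Xi'$ on $\mathbb T$ by

$$(\mathrm{id}+u)^*(e+\Xi')+\nu^*e=s^2e.$$

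It satisfies the hypothesis of Lemma 7 at scale $b$. It vanishes on the images of the plateaus under $\mathrm{id}+u$. Let $W'$ be its wrinkle map at scale $b$, with all orthogonal matrices set to the identity.

Split $W=W^{\rm in}+W^{\rm out}$, where $W^{\rm in}$ collects the sites at distance at least $2b$ from the block boundaries. For $y\in B$, put

$$\tilde F(y)=F(y)+\mathsf R_{G_B}(0,W^{\rm in}(y))=:(x,x^\perp),$$

$$U(y)=\Big(\sqrt{1-Ab^2}\,(\cos x_i,\sin x_i)_{i\le d},\ W'(x),\ x^\perp,\ W^{\rm out}(y)\Big).$$

**Lemma 8.** *The map $U\circ\Psi^{-1}$ is an isometric embedding of the flat torus in $\mathbb R^{2d+3q'}$. Its reach is bounded below by a constant depending only on $d$.*

*Proof.* As functions of $(x,x^\perp)$, the first three components of $U$ induce the metric $(e+\Xi')\oplus e$. Away from the support of $W^{\rm in}$, its pullback by $\tilde F$ is $s^2e$, by the definition of $\Xi'$. Near that support, $\Xi'(x)=0$ and $\tilde F$ is a rigid motion of $(sy,W^{\rm in}(y))$. Therefore

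$$U^*e=s^2e+(W^{\rm in})^*e+(W^{\rm out})^*e=e+\Xi=\Psi^*e.$$

The maps $U$ are uniformly bounded in $C^2$. They converge uniformly in $C^1$ to the standard product of circles. For large $n$, it follows that $|U(y')-U(y)|\gtrsim d_{\mathbb T}(y,y')$. Meanwhile, the normal component of this chord is $O(d_{\mathbb T}(y,y')^2)$. Criterion (1) gives the reach bound. ∎

We thus have two priors supported on $\mathfrak M$, on which the value equals $v_+$ and $v_-$ respectively. The next lemma shows what the tilts achieve.

**Lemma 9.** *Let $y$ be farther than $5b$ from the boundary of its block, and let $v$ be uniform on $(-2\rho,2\rho)^d$. Given $\Psi$ and all $W_j$, the law of $(U(y),U(y+v))$ is within $O(\theta)$ in total variation of a law depending only on $y$.*

*Proof.* We use an elementary consequence of change of variables. Suppose a map on a cube has derivative $I+O(\theta)$ and moves points by $O(\theta)$ times the side length. Then it changes the uniform law by $O(\theta)$ in total variation.

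At the two points, $W^{\rm out}$ vanishes and $W'$ agrees with the wrinkle map of the zero tensor. So $U$ is a fixed function of $\tilde F$ there. Write $G=G_B$ and $\Delta(v)=W(y+v)-W(y)$, so that $|D\Delta|\lesssim\rho$.

Given $(G,v)$, each coordinate of $\tilde F(y)-(y,0)-\tau_B$ is $O(\theta)$ times the corresponding range of $\tau_B$. We may therefore replace $\tilde F(y)$ by $(y,0)+\tau_B$ at cost $O(\theta)$.

The increment $(a,a')=\tilde F(y+v)-\tilde F(y)=\mathsf R_G(sv,\Delta(v))$ does not involve $\tau_B$. Direct multiplication gives

$$a=s(I+G^\top G)^{-1/2}v-G^\top(I+GG^\top)^{-1/2}\Delta(v),$$

$$a'=G'a,\qquad G'=G+(I+GG^\top)^{1/2}\Delta(v)\,a^\top/|a|^2.$$

For fixed $G$, the map $v\mapsto a$ fixes zero and has derivative $I+O(\theta)$ on all of $\mathbb R^d$. Hence the law of $(a,G)$ is within $O(\theta)$ of the product law of $(v,G)$. The inverse map $v(a,G)$ satisfies $|v|\asymp|a|$ and $|\partial_Gv|\lesssim|a|$.

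For fixed $a\ne0$, the map $G\mapsto G'$ therefore moves points by $O(\rho)$ and has derivative $I+O(\rho)$. Since $\rho=\theta\cdot\theta^4r$, it too changes the uniform law by $O(\theta)$. Thus the law of $(a,a')$ is within $O(\theta)$ of the law of $(v,Gv)$. ∎

### B.4 Distance Between the Two Experiments

The episodes can be simulated from $n=HK$ independent labeled states. Write these as $(U(y_i),L_i)$, where $L_i\sim p_\pm(\cdot\mid\Psi(y_i))$. Because $\Psi$ preserves volume, the $y_i$ are i.i.d. uniform and independent of the random embedding. Let $\mathbb P_\pm$ be the two mixture laws, and put

$$\lambda=nr^d,\qquad\beta=n\rho^d.$$

**Lemma 10.** *If $\lambda\to0$, then*

$$\mathsf H^2(\mathbb P_+,\mathbb P_-)\lesssim n\lambda\eta^4+(\theta+\lambda)\big(n\beta\eta^2+n\beta^2\lambda\big). \tag{13}$$

*Proof.* Call a pair $i<j$ *close* if $|y_i-y_j|_\infty<2\rho$. Call it *masked* if, in addition, $y_i$ is farther than $5b$ from the boundary of its block, and no other point lies in that block or an adjacent one.

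Give the learner the block of every point, the list of masked pairs, and all $y_i$ except the second members of masked pairs. This information has the same law under both hypotheses. Conditional on it, the separations of masked pairs are independent and uniform on $(-2\rho,2\rho)^d$.

Join two points when their blocks are within distance $10r$, and call the connected components *clusters*. By (P1) and the locality of the construction, different clusters yield conditionally independent observations. It suffices to bound the expected sum of their squared Hellinger distances.

Consider a cluster of $k$ points, and let $O$ denote its observed states. A point in no close pair shares no map $W_j$ with any other point. By Lemma 7, the conditional law of $O$ given $\Psi$ and the positions thus depends only on $\Xi$ within $O(\rho)$ of the close pairs. We distinguish five cases.

*(a) A single point.* The state is independent of $\Psi$ and has the same law under both hypotheses. By (12), the label has the same law too. The distance is zero.

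*(b) No close pair.* Again $O$ is independent of $\Psi$ and has a common law. Expand the product of the label probabilities using (12). The linear terms have mean zero, so the two label laws differ by at most $C^k\eta^2$. Every atom has probability at least $10^{-k}$. Hence $\mathsf H^2\le C^k\eta^4$.

*(c) No two disjoint close pairs.* Reveal any remaining positions. All close pairs lie in a set of diameter $O(\rho)$, so $O$ has a common law by (P2). Given $O$, both label laws are within $C^k\eta$ of $\prod_ip(\cdot\mid y_i)$. Hence $\mathsf H^2\le C^k\eta^2$.

*(d) The cluster is one masked pair.* Write its positions as $y$ and $y+v$. By (P2), the pair $(O,v)$ has a common law. Also, $|\phi(y+v)-\phi(y)|\lesssim\rho^3\le\theta\eta$. By (12),

$$\mathbb P_\pm(l,l'\mid O)=\mathbb E\big[p(l\mid y)\,p(l'\mid y+v)\,\big|\,O\big]+c_{l,l'}(y)\cdot\mathbb E_\pm[\phi(y)\mid O]+O(\theta\eta),$$

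where the vectors $c_{l,l'}(y)$ are bounded. The first term is the same under both hypotheses.

Since $\mathbb E_\pm\phi(y)=0$, Lemma 9 gives $|\mathbb E_\pm[\phi(y)\cdot g(O)]|\lesssim\theta\eta$ whenever $|g|\le1$. Choose $g$ proportional to $\mathbb E_\pm[\phi(y)\mid O]/\eta$. This yields $\mathbb E\,|\mathbb E_\pm[\phi(y)\mid O]|^2\lesssim\theta\eta^2$, and therefore $\mathsf H^2\lesssim\theta\eta^2$.

*(e) The cluster is two masked pairs.* Replace both label laws in each pair by $p(\cdot\mid y)$, where $y$ is the position of its first member. This costs $O(\rho+\eta)$ in total variation. The two blocks have independent tilts and translations, so Lemma 9 applies to both. Hence $\mathsf H^2\lesssim\mathrm{TV}\lesssim\theta$.

In all other cases we use $\mathsf H^2\le2$.

It remains to count clusters. Every cluster has a spanning tree containing any prescribed disjoint close pairs. There are $k^{k-2}$ trees on $k$ labeled vertices, and $\binom nkk^{k+2}\le(Cn)^k$. An ordinary edge has probability $O(r^d)$ and a close edge has probability $O(\rho^d)$. The expected number of clusters of size $k$ is therefore bounded as follows.

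| Type of cluster | Expected number |
|---|---|
| any | $C^kn\lambda^{k-1}$ |
| containing a close pair | $C^kn\beta\lambda^{k-2}$ |
| containing two disjoint close pairs | $C^kn\beta^2\lambda^{k-3}$ |

For $k=2$, a close pair fails to be masked only if it lies near a block boundary. This costs a further factor $O(b/(\theta r))=O(\theta)$. For $k=4$, two disjoint close pairs are both masked unless one lies near a boundary or their blocks coincide or are adjacent. This costs a factor $O(\theta+\theta^d)$.

Now sum the geometric series in $k$.

- Clusters without close pairs contribute $O(n\lambda\eta^4)$, by (a) and (b).
- Clusters with a close pair, but no two disjoint ones, contribute $O((\theta+\lambda)n\beta\eta^2)$, by (c) and (d).
- The remaining clusters contribute $O((\theta+\lambda)n\beta^2\lambda)$, by (e) and the trivial bound.

This proves (13). ∎

### B.5 Choice of Parameters

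**The case $d\ge17$.** For a small constant $c>0$, take

$$\eta^{d+8}=c^3n^{-6},\qquad r^d=c\,n^{-2}\eta^{-4},\qquad\rho^d=c\,n^{-2}\eta^{-2}.$$

These choices satisfy $\eta=\rho^2r$ and $\theta^{5d}=\eta^2\to0$. Since $d>16$, we have $n\eta^4\to\infty$, so $\lambda=c/(n\eta^4)\to0$. Moreover,

$$n\lambda\eta^4=c,\qquad n\beta\eta^2=c,\qquad n\beta^2\lambda=c^3(n\eta^4)^{-2}\to0.$$

The right side of (13) is $O(c)$, and $\eta^2\asymp n^{-12/(d+8)}$.

**The case $d=16$.** Take $\lambda=\theta=n^{-1/163.7}$. Then $\beta=\theta^{81}$ and

$$\eta^2=n^{-3/8}\theta^{20.375}\ge n^{-0.4995}.$$

The three terms of (13) have orders $n^{1/4}\theta^{41.75}$, $n^{5/8}\theta^{102.375}$ and $n\theta^{164}$. All tend to zero, because $41.75\cdot4=167$, $102.375\cdot\frac85=163.8$ and $164$ each exceed $163.7$.

In both cases $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$ for large $K$. The value is constant under each prior. By Le Cam's inequality and (11), every estimator satisfies

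$$\sup_{\mathfrak M}\mathbb E|\hat v-v^\pi|\ge\frac{|v_+-v_-|}2\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big)\gtrsim\eta^2\gtrsim K^{-\gamma_d}.\qquad\blacksquare$$
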